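# Which Sub-populations Must Share? The Worst-Case Price of Information in Noisy Deep Teams

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a deep team, the agents are grouped into sub-populations, and the empirical distributions (deep states) of some of them are shared. We ask which ones have to be shared. We consider finite-state teams with fair strategies, Lipschitz data, and transition probabilities bounded away from zero. Let $n_j$ be the size of sub-population $j$. Let $b_j$ be the largest $b$ such that some infinite walk from $j$ in the coupling graph visits only sub-populations with at least $b$ agents, and set $b_j=0$ if there is no infinite walk. We prove that sharing only the set $\mathcal S$ loses at most a constant times $\max_{j\notin\mathcal S}\sqrt{(1+Tb_j)/n_j}$ per step over a horizon $T$. No stability condition is needed, and hidden sub-populations may act on shared ones. For every graph and every $\mathcal S$, this bound, capped at one, is attained up to a constant by a time-varying model, provided that $T$ lies between a logarithm of the largest size and the smallest size. If the sizes are powers of a parameter $N$ and $T=N^{o(1)}$ is in this range, the worst-case loss vanishes exactly when $\mathcal S$ contains every $j$ with $b_j=n_j$. The upper bound extends to every discount factor.

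## I. Introduction

Team theory is concerned with decision makers that pursue a common objective with different information. In power grids, robot swarms and service networks, they fall into a few classes of similar agents whose sizes may differ by orders of magnitude. Collecting statistics on a class is expensive, so a designer has to choose which classes to monitor.

Arabneydi and Aghdam [1] model such systems as *deep teams*, building on [2], [3]. In their partial deep-state sharing structure, the agents observe the deep states of a given set $\mathcal S$ of sub-populations. The loss relative to full sharing is called the price of information. Theorem 4 of [1] bounds it by $\mathcal O(1/\sqrt n)$, where $n$ is the size of the smallest hidden sub-population. That theorem requires that hidden sub-populations have no effect on the dynamics of shared ones [1, Assumption 4], and its constant is exponential in the horizon when the Lipschitz gain of the dynamics exceeds one. The discounted version requires the product of this gain and the discount factor to be less than one [1, Assumption 7].

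In this paper, $\mathcal S$ is the unknown. *Given who influences whom, and the size of each sub-population, which deep states must be shared?* We answer this in the worst case over Lipschitz models whose transition probabilities are bounded away from zero. This noise assumption is not made in [1], and it replaces both of the assumptions above.

The answer has a simple interpretation. A hidden deep state fluctuates by about $n_j^{-1/2}$. To be stored or amplified for long, the fluctuation must travel around a cycle of the coupling graph. On the way it crosses a sub-population with at most $b_j$ agents, whose own sampling noise masks it. Over $T$ steps, the signal-to-noise ratio is $\sqrt{Tb_j/n_j}$. We show that this ratio governs the price. In particular, enlarging a shared sub-population can raise the price, because it removes noise.

Related work on mean-field control mostly compares a finite population with its limit. Convergence rates are given in [5] and [6]; in the latter, the exponent deteriorates when the Lipschitz constant is large relative to the discount. The average-cost approximation in [7] bounds the Lipschitz constant, and the discounted linear quadratic result on partial sharing in [4] assumes stability. Asymptotic optimality of decentralized policies is proved in [8], and for several clusters in [9]. Quantitative gaps between centralized and distributed control are obtained under convexity in [10]. To our knowledge, none of these works determines which sub-populations must be observed, or how the loss depends on the ratios of their sizes.

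The closest structural result comes from deterministic network dynamics. Fiedler, Mochizuki, Kurosawa and Saito [11] show that a set of nodes determines the long-time behaviour of every dissipative system on a graph exactly when it meets every cycle, that is, when it is a feedback vertex set. For the worst-case price in deep teams, this condition turns out to be necessary but not sufficient.

Our proofs use four known ideas: control with a guide [12], a change of measure on some coordinates combined with contraction on the others [13], the second-moment method for mixtures [14], and Russo's differentiation formula [15]. The mixed state of Section III is taken from [1]. Everything we need from these ideas is proved below.

Section II states the two problems. Sections III and IV prove the upper and lower bounds. Sections V and VI treat discounted cost and the major-minor case. Section VII gives an example, and Section VIII concludes.

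## II. Problem Formulation

For a finite set $\mathcal X$, $\mathcal P(\mathcal X)$ is the set of probability row vectors on $\mathcal X$. The norm $\|\cdot\|$ is total variation, that is, half the $\ell_1$ norm. We write $x_{1:t}$ for $(x_1,\dots,x_t)$. A maximum over the empty set is zero.

### A. Model

There are $K$ sub-populations, indexed by $\mathcal K$. Sub-population $k$ has $n_k$ agents, a finite state space $\mathcal X^k$ and a finite action space $\mathcal U^k$. At time $t$, its *deep state* $d_t^k$ is the empirical distribution of its states, and $\mathfrak D_t^k$ is that of its state-action pairs. Put $d_t=(d_t^k)_k$ and $\mathfrak D_t=(\mathfrak D_t^k)_k$.

Initial states are independent, with law $m^k$ in sub-population $k$. Given the past, the agents move independently. An agent of sub-population $k$ in state $x$ that takes action $u$ moves according to $P_t^k(\cdot\mid x,u,\mathfrak D_t)$. The team pays $c_t(\mathfrak D_t)\in[0,1]$. Both $P_t^k$ and $c_t$ are defined on all of $\prod_k\mathcal P(\mathcal X^k\times\mathcal U^k)$.

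The *coupling graph* $G$ is a directed graph on $\mathcal K$. Self-loops are allowed and count as cycles.

**Assumption 1.** For some $L\ge1$ and all arguments,
$$
\|P_t^k(\cdot\mid x,u,\mathfrak D)-P_t^k(\cdot\mid x,u,\bar{\mathfrak D})\|\le L\sum_{i\to k}\|\mathfrak D^i-\bar{\mathfrak D}^i\|,
$$
$$
|c_t(\mathfrak D)-c_t(\bar{\mathfrak D})|\le L\sum_{i\in\mathcal K}\|\mathfrak D^i-\bar{\mathfrak D}^i\|.
$$

**Assumption 2.** Every transition probability is at least $p>0$.

The graph restricts only the dynamics. The cost may couple all sub-populations, and it need not be convex. Below, $C$ denotes a constant that depends only on $(K,L,p)$ and may change from line to line.

### B. Admissible strategies

Let $\mathcal S\subseteq\mathcal K$ be the shared sub-populations and $\mathcal H=\mathcal K\setminus\mathcal S$ the hidden ones. As in [1], strategies are deterministic and *fair*: every agent of sub-population $k$ applies the same function to its current state and to $d_{1:t}^{\mathcal S}=(d^i_{1:t})_{i\in\mathcal S}$. Equivalently, the team chooses *local laws* $\gamma_t=(\gamma_t^k:\mathcal X^k\to\mathcal U^k)_k$ as a function of $d_{1:t}^{\mathcal S}$. Then $\mathfrak D_t=\phi(d_t,\gamma_t)$, where
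$$
\phi^k(d,\gamma)(x,u)=d^k(x)\mathbb 1(u=\gamma^k(x)).
$$
Put $\ell_t(d,\gamma)=c_t(\phi(d,\gamma))$. Let $P_t^k[d,\gamma]$ be the stochastic matrix with entries $P_t^k(y\mid x,\gamma^k(x),\phi(d,\gamma))$.

Let $J(g)=\mathbb E^g\sum_{t=1}^Tc_t(\mathfrak D_t)$, and let $J^*_{\mathcal S}$ be its minimum over these strategies. The *price of information* is
$$
\mathrm{PoI}(\mathcal S)=J^*_{\mathcal S}-J^*_{\mathcal K}.
$$
In [1], the price is defined for one particular strategy. We use the best one, so our lower bound holds for all of them.

**Problem 1.** Bound $\mathrm{PoI}(\mathcal S)$ in terms of $G$, the sizes and $T$, for arbitrary $\mathcal S$ and $L$.

**Problem 2.** Determine the worst-case price, and the sets $\mathcal S$ for which it vanishes as the sub-populations grow.

### C. Widths and critical sub-populations

**Definition 1.** The *width* of sub-population $j$ is
$$
b_j=\max\Big\{\min_{r\ge0}n_{k_r}\;:\;j=k_0\to k_1\to k_2\to\cdots\text{ is an infinite walk in }G\Big\}.
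$$
Thus $0\le b_j\le n_j$. We call $j$ *critical* if $b_j=n_j$, and denote the set of critical sub-populations by $\mathcal S^*$. For $t\ge1$, put
$$
\Delta_t(\mathcal S)=\max_{j\notin\mathcal S}\sqrt{\frac{1+t\,b_j}{n_j}}.\tag{1}
$$

To test whether $j$ is critical, delete all sub-populations smaller than $j$ and check whether $j$ can still reach a cycle.

**Lemma 1.** Every cycle contains a critical sub-population. If $i$ is not critical and $i\to k$, then $b_i\ge b_k$.

*Proof.* A smallest member of a cycle is critical, as is seen by walking around the cycle forever. The second claim follows from $b_i=\min\{n_i,\max_{i\to k}b_k\}$. ∎

Under Assumptions 1 and 2, the contributions are as follows.

1. The price per step is at most $C\Delta_T(\mathcal S)$ for all graphs, sizes, horizons and sets $\mathcal S$. For $\mathcal S=\mathcal S^*$, a mixed-state dynamic program achieves this bound (Theorem 1).
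2. For $L\ge4$, $p\le1/12$ and $2\log_2(1+\max_kn_k)\le T\le\min_kn_k$, the worst-case price per step has order exactly $\min\{1,\Delta_T(\mathcal S)\}$ (Theorem 2 and Corollary 1).
3. In that setting, with polynomial sizes and subpolynomial horizons, $\mathcal S^*$ is the unique smallest set that must share (Corollary 2).
4. The upper bound holds for every discount factor $\beta$, with $T$ replaced by $1/(1-\beta)$ (Theorem 3).

## III. Main Results for Problem 1

Assumptions 1 and 2 hold throughout this section.

### A. The mixed state and its dynamic program

A *driven process* consists of labelled agents of the shared sub-populations, local laws $\gamma_t$, a *mixed state* $z_t$ and a *driving vector* $a_t$. Both $z_t$ and $a_t$ belong to $\prod_k\mathcal P(\mathcal X^k)$. They obey three rules.

- **(D1)** For $k\in\mathcal S$, $z_t^k=a_t^k$ is the empirical distribution of the agents of $k$. Their initial states are distributed as in the model.
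- **(D2)** For $k\in\mathcal H$, $z_1^k=m^k$ and $z_{t+1}^k=z_t^kP_t^k[z_t,\gamma_t]$.
- **(D3)** Given the past, the shared agents move independently according to the matrices $P_t^k[a_t,\gamma_t]$.

The cost at time $t$ is $\ell_t(a_t,\gamma_t)$.

The team itself is a driven process with $a_t=d_t$. Its agents can compute $z_t$ from the shared deep states. The *nominal process* is the driven process with $a_t=z_t$. It is a Markov decision process with state $z_t$ and dynamic program
$$
V_{T+1}=0,\qquad V_t(z)=\min_\gamma\big\{\ell_t(z,\gamma)+\mathbb E[V_{t+1}(z_{t+1})\mid z_t=a_t=z,\ \gamma_t=\gamma]\big\}.\tag{2}
$$
Let $\psi_t(z)$ be a minimizer, and let $g^{\rm mix}$ be the team strategy $\gamma_t=\psi_t(z_t)$. This is the construction of [1, Section IV], with the transition law of the shared deep states given by (D3).

**Lemma 2.** Let $\mathcal S\supseteq\mathcal S^*$, and let (D1) and (D2) hold. Suppose that the hidden coordinates of $a_t$ are the deep states of actual sub-populations. Suppose that their agents start as in the model and, given the past, move independently according to $P_t^k[a_t,\gamma_t]$. Then, however the shared agents move,
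$$
(1+tb_j)\,\mathbb E\|a_s^j-z_s^j\|^2\le C\Delta_t(\mathcal S)^2\qquad(j\in\mathcal H,\ s,t\ge1).
$$

*Proof.* See Appendix A. ∎

### B. Coupling with a guide

Let $\varepsilon=\varepsilon(K,L,p)\in(0,1)$ be the constant fixed at the start of Appendix B. By the pigeonhole principle, there is $\lambda\in\{1,\varepsilon,\dots,\varepsilon^K\}$ such that none of the $K$ ratios $b_k/n_k$ lies in $[\varepsilon\lambda,\lambda)$. Define
$$
\mathcal B=\{k:b_k\ge\lambda n_k\},\qquad\mathcal A=\mathcal K\setminus\mathcal B.
$$
Since $\mathcal B\supseteq\mathcal S^*$, the graph induced on $\mathcal A$ is acyclic. For $w\in\mathcal B$, let $\mathcal A_w$ be the set of $i\in\mathcal A$ that have a path to $w$ whose other vertices all lie in $\mathcal A$. Lemma 1 gives $b_i\ge b_w$ for such $i$. Therefore
$$
n_w\le b_i/\lambda\le\min\{\varepsilon n_i,\ \varepsilon^{-K}b_i\}\qquad(i\in\mathcal A_w).\tag{3}
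$$

Suppose that $\mathcal B\subseteq\mathcal S$. A *guide* is a driven process $(\tilde z_t,\tilde a_t,\gamma_t)$ with a rule that draws $\tilde a_t$, and then selects $\gamma_t$, from its own history. Let $\mathbb Q$ be the law of its history when it runs alone.

We couple the guide with a second driven process $(z_t,a_t,\gamma_t)$, the *plant*, which uses the guide's local laws. The labelled agents of both start in the same states. The *record* $h_t$ consists of the guide's history and the states of the plant's labelled agents up to time $t$. One step is as follows.

1. Draw $a_t$ from a given kernel $\nu_t(\cdot\mid h_t)$ that respects (D1).
2. For $k\in\mathcal B$, move the plant's agents according to $P_t^k[a_t,\gamma_t]$. The guide's agents copy these moves.
3. For $k\in\mathcal S\setminus\mathcal B$, move each plant agent and the guide agent with the same label by a maximal coupling of their rows in $P_t^k[a_t,\gamma_t]$ and $P_t^k[\tilde a_t,\gamma_t]$.
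4. Update both mixed states by (D1) and (D2), and apply the guide's rule.

Different labels move independently, and all kernels have finite support. Write $\mathbb P$ and $\mathbb E$ for this joint law. Under $\mathbb P$ the plant satisfies (D3). The guide need not, because of step 2. The next lemma controls the effect of this discrepancy.

**Lemma 3.** Let $\mathcal B\subseteq\mathcal S$, and put $y_s^j=\|a_s^j-z_s^j\|+\|\tilde a_s^j-\tilde z_s^j\|$. For every $t$,
$$
\big|\mathbb E\,\ell_t(a_t,\gamma_t)-\mathbb E_{\mathbb Q}\,\ell_t(\tilde a_t,\gamma_t)\big|\le C\max_{j\in\mathcal H,\ s\le t}\sqrt{(1+tb_j)\,\mathbb E(y_s^j)^2}.\tag{4}
$$

*Proof.* See Appendix B. ∎

### C. Upper bound on the price of information

**Theorem 1.** Let Assumptions 1 and 2 hold. For every $\mathcal S$ and $T$,
$$
\mathrm{PoI}(\mathcal S)\le C\,T\,\Delta_T(\mathcal S).
$$
If $\mathcal S=\mathcal S^*$, the same bound holds for $J(g^{\rm mix})-J^*_{\mathcal K}$.

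*Proof.* If a hidden sub-population belongs to $\mathcal B$, then $\Delta_T(\mathcal S)\ge\varepsilon^{K/2}$. Both claims are then trivial, since costs lie in $[0,1]$. So assume $\mathcal B\subseteq\mathcal S$.

*Step 1: full sharing cannot do much better than the nominal process.* Take as guide the team under an optimal full-sharing strategy. Take as plant the nominal process, so that $a_t=z_t$. Given the joint past, the plant has the nominal transition law. By (2), its expected cost is at least $\mathbb EV_1(z_1)$. Lemma 2 applies to the guide under $\mathbb P$, since it does not require (D3). Summing (4) over $t$ gives
$$
\mathbb EV_1(z_1)\le J^*_{\mathcal K}+CT\Delta_T(\mathcal S).\tag{5}
$$

*Step 2: partial sharing can imitate the nominal process.* Take as guide the nominal process with $\gamma_t=\psi_t(\tilde z_t)$. Allow the team a common random seed, independent of the initial states and noises. The team will generate a record $h_t$ whose plant agents have the observed empirical distributions $d_t^{\mathcal S}$, and it will apply the guide's local laws.

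We define this strategy and the kernels $\nu_t$ together, by induction. The team draws $h_1$ from its conditional law given $z_1^{\mathcal S}=d_1^{\mathcal S}$. Once the strategy is defined up to time $t$, let $\nu_t(\cdot\mid h_t)$ be the conditional law of the true $d_t$ given $h_t$.

Steps 1–4 of the coupling then define a law for $h_{t+1}$ given $h_t$. Under this law, $z_{t+1}^{\mathcal S}$ has exactly the true conditional distribution of $d_{t+1}^{\mathcal S}$ given $h_t$. After observing $d_{t+1}^{\mathcal S}$, the team draws $h_{t+1}$ from this law conditioned on $z_{t+1}^{\mathcal S}=d_{t+1}^{\mathcal S}$.

By induction, $(h_t,d_t)$ in the team has the same law as $(h_t,a_t)$ under $\mathbb P$, for each $t$. Hence the team's expected cost equals the plant's. Moreover, Lemma 2 applied to the team bounds the right side of (4). The expected cost is therefore at most $\mathbb EV_1(z_1)+CT\Delta_T(\mathcal S)$.

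Each value of the seed gives an admissible strategy, and some value does no worse than the average. Together with (5), this proves the first claim.

If $\mathcal S=\mathcal S^*$, then $\mathcal B=\mathcal S$. Thus $\tilde z_t=z_t$ for all $t$, and the strategy just constructed is $g^{\rm mix}$. ∎

**Remark 1.** Assumption 2 can be weakened for a sub-population with a self-loop. It suffices that each of its transition probabilities be either at least $p$ for all $\mathfrak D$, or zero for all $\mathfrak D$. Such a sub-population lies in $\mathcal B$. There, positivity is used only for the likelihood ratio in Appendix B, whose sums can be restricted to the common support.

## IV. Main Results for Problem 2

Fix $G$, the sizes, $\mathcal S$, and a hidden sub-population $j$ with $n_j\ge2$. Put $b=b_j$. We build a model in which full sharing lets the team turn the fluctuations of $j$ into a positive input. A cycle then accumulates and amplifies this input.

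### A. Construction

Every sub-population has states $\{o,s_+,s_-,c_+,c_-\}$ and actions $\{-1,1\}$. Regardless of its own state and action, an agent of sub-population $k$ moves to these five states with probabilities
$$
\Big(\frac13,\ \frac16,\ \frac16,\ \frac{1+\mu_t^k}6,\ \frac{1-\mu_t^k}6\Big),\qquad|\mu_t^k|\le\frac12.\tag{6}
$$
Initial states have the law (6) with $\mu=0$. Define
$$
M_t^k=3\big(d_t^k(c_+)-d_t^k(c_-)\big),
$$
$$
Z_t=\big(\mathfrak D_t^j(o,1)-\mathfrak D_t^j(o,-1)\big)\big(d_t^j(s_+)-d_t^j(s_-)\big).
$$
Given the past, $M_{t+1}^k$ has mean $\mu_t^k$ and variance at most $3/n_k$. Under a fair strategy,
$$
Z_t=\gamma_t^j(o)\,\zeta_t,\qquad\zeta_t=d_t^j(o)\big(d_t^j(s_+)-d_t^j(s_-)\big).
$$

**Lemma 4.** Suppose that $\mu_t$ is a function of $(t,M_t,Z_t)$. Every strategy with $j\notin\mathcal S$ gives the process $(M_t,Z_t)_t$ the same law as the choice $Z_t=\zeta_t$. Full sharing can achieve $Z_t=|\zeta_t|$. Moreover,
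$$
\mathbb E\zeta_t=0,\qquad\mathbb E\zeta_t^2\le\frac1{n_j},\qquad\mathbb E|\zeta_t|\ge\frac1{400\sqrt{n_j}}.\tag{7}
$$

*Proof.* Condition on all states before time $t$, and on the states at time $t$ with the distinction between $s_+$ and $s_-$ erased in sub-population $j$. This determines $M_t$, and also $\gamma_t$ when $j$ is hidden. The erased signs are independent and uniform, so $\gamma_t^j(o)\zeta_t$ and $\zeta_t$ have the same symmetric conditional law. Hence $(M_t,Z_t)$ is a Markov chain whose law does not depend on the strategy. Under full sharing, let $\gamma_t^j(o)$ be the sign of $\zeta_t$.

With $n=n_j\ge2$, multinomial moments give
$$
\mathbb E\zeta_t^2=\frac{n^2-1}{27n^3}\in\Big[\frac1{36n},\frac1n\Big],\qquad\mathbb E\zeta_t^4\le\frac3{n^2}.
$$
Hölder's inequality, in the form $\mathbb E|\zeta|\ge(\mathbb E\zeta^2)^{3/2}(\mathbb E\zeta^4)^{-1/2}$, completes the proof. ∎

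Put $\varepsilon_0=10^{-6}K^{-2}$. Choose $b_0=b_0(K)\ge4$ such that $\varepsilon_0^2x\ge\log_2x$ for all $x\ge b_0$. For the rest of this subsection, assume $b\ge b_0$ and $T\ge2\log_2b$.

Follow a walk that attains $b_j$ until a vertex repeats. This gives a set $\mathcal V\ni j$ of sub-populations of size at least $b$, and a successor map $\sigma:\mathcal V\to\mathcal V$ with $k\to\sigma(k)$ in $G$. The map $\sigma$ has a single cycle. Set
$$
\tau=\min\{\lfloor T/4\rfloor,\lfloor\varepsilon_0^2b\rfloor\},\qquad\chi=\min\Big\{1,\sqrt{\frac{n_j}{\tau b}}\Big\}.
$$
Let $\Gamma=2^r$ be the largest power of two not exceeding $\varepsilon_0\sqrt{b/\tau}$. Then $\tau\ge1$ and $0\le r\le\frac12\log_2b$, so $r\le\tau$.

Divide time into blocks of length $4\tau$, and number the times in each block by $1,\dots,4\tau$. Define
$$
\mu_t^k=\operatorname{clip}\Big(g_t\sum_{i\in\mathcal V:\,\sigma(i)=k}\big(M_t^i+\mathbb 1(i=j,\ t\le\tau)\,\chi Z_t\big)\Big),\tag{8}
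$$
where clip is the projection onto $[-\frac12,\frac12]$. The gains are $g_t=2$ for $\tau<t\le\tau+r$, $g_{4\tau}=0$, and $g_t=1$ otherwise. Each block thus starts afresh from the initial law. The cost is
$$
c_t=\frac12-\frac{\mathbb 1(t>2\tau)}{6K}\sum_{k\in\mathcal V}M_t^k\tag{9}
$$
in complete blocks, and $\frac12$ in a final incomplete block.

The functions $M^k$ and $Z$ have Lipschitz constants $6$ and $4$. Consequently, Assumptions 1 and 2 hold on $G$ with $L=4$ and $p=1/12$.

**Lemma 5.** For $\theta\in[0,1]$, run (6) and (8) with $Z_t=(1-\theta)\zeta_t+\theta|\zeta_t|$, and let $F_s(\theta)=\mathbb E\sum_{k\in\mathcal V}M_s^k$. For $2\tau<s\le4\tau$,
$$
F_s(1)-F_s(0)\ge\frac{\Gamma\chi\tau}{800\sqrt{n_j}}.
$$

*Proof.* See Appendix C. ∎

### B. Lower bound and the smallest sharing set

**Theorem 2.** There is $c=c(K)>0$ with the following property. Fix any graph, sizes and set $\mathcal S$. Let $j\notin\mathcal S$ satisfy $n_j\ge2$, and let $T\ge2\log_2(1+b_j)$. Then some model, which may be time-varying and depend on these data, satisfies Assumptions 1 and 2 with $L=4$ and $p=1/12$ and has
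$$
\mathrm{PoI}(\mathcal S)\ge c\,T\min\Bigg\{1,\sqrt{\frac{1+\min\{T,b_j\}\,b_j}{n_j}}\Bigg\}.
$$

*Proof.* If $b<b_0$, take $\mu_t=0$ and $c_t=(1-Z_t)/2$. Lemma 4 gives $\mathrm{PoI}(\mathcal S)\ge T/(800\sqrt{n_j})$. This suffices because $b_0$ depends only on $K$.

If $b\ge b_0$, use (8) and (9). There are at least $T/(8\tau)$ complete blocks, each with $2\tau$ times at which the cost is not constant. Lemmas 4 and 5 give
$$
\mathrm{PoI}(\mathcal S)\ge\frac T4\cdot\frac1{6K}\cdot\frac{\Gamma\chi\tau}{800\sqrt{n_j}}.
$$
Since $\Gamma\ge\frac12\varepsilon_0\sqrt{b/\tau}$, we have
$$
\frac{\Gamma\chi\tau}{\sqrt{n_j}}\ge\frac{\varepsilon_0}2\min\Big\{1,\sqrt{\tau b/n_j}\Big\}.
$$
Finally, $\tau\ge\frac12\varepsilon_0^2\min\{T,b\}$. ∎

Fix $L\ge4$ and $p\le1/12$. For a given graph, sizes and horizon, let $\Pi(\mathcal S)$ be the supremum of $\mathrm{PoI}(\mathcal S)/T$ over all models satisfying Assumptions 1 and 2.

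**Corollary 1.** If
$$
2\log_2\big(1+\max_kn_k\big)\le T\le\min_kn_k,\tag{10}
$$
then, for every graph and every $\mathcal S$,
$$
c\min\{1,\Delta_T(\mathcal S)\}\le\Pi(\mathcal S)\le C\min\{1,\Delta_T(\mathcal S)\}.
$$

*Proof.* Under (10), every size is at least two, and every width is either zero or at least $T$. Apply Theorem 1, and apply Theorem 2 to a maximizer in (1). ∎

**Corollary 2.** Fix $G$, and let $n_k=\lceil N^{e_k}\rceil$ with fixed $e_k>0$. Let $T=N^{o(1)}$ satisfy (10). Then $\mathcal S^*$ does not depend on $N$ for large $N$, and
$$
\lim_{N\to\infty}\Pi(\mathcal S)=0\quad\Longleftrightarrow\quad\mathcal S\supseteq\mathcal S^*.
$$
If $\mathcal S$ omits a critical sub-population, then $\Pi(\mathcal S)\ge c$, even when all other deep states are shared.

*Proof.* The set $\mathcal S^*$ depends only on $G$ and the ordering of the sizes. For a non-critical $j$, the ratio $b_j/n_j$ is zero or decays as a power of $N$. For a critical $j$, it equals one. Apply Corollary 1. ∎

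**Remark 2.** When all sizes are equal, $\mathcal S^*$ consists of all sub-populations that can reach a cycle. No edge enters this set from outside, so it satisfies Assumption 4 of [1]. With unequal sizes, $\mathcal S^*$ can be much smaller and can violate that assumption. On a directed cycle with distinct sizes, it consists of the smallest sub-population alone.

## V. Infinite Horizon Discounted Cost

Let the model be time-homogeneous, with cost $\mathbb E\sum_{t\ge1}\beta^{t-1}c(\mathfrak D_t)$. Define $\mathrm{PoI}^\beta$ accordingly, and define $g^{\rm mix}$ from the discounted version of (2).

**Theorem 3.** Let Assumptions 1 and 2 hold. For every $\mathcal S$ and every $\beta\in(0,1)$,
$$
(1-\beta)\,\mathrm{PoI}^\beta(\mathcal S)\le C\max_{j\notin\mathcal S}\sqrt{\frac{1+b_j/(1-\beta)}{n_j}}.
$$
For $\mathcal S=\mathcal S^*$, the strategy $g^{\rm mix}$ achieves this bound.

*Proof.* The full-sharing and nominal problems have bounded costs, finitely many local laws and at most countably many reachable states. Both therefore have optimal strategies. The constructions in the proof of Theorem 1 are defined for all times, and each loses at most $C\Delta_t(\mathcal S)$ at time $t$. Put $T_\beta=1/(1-\beta)$. Then $\Delta_t\le(1+t/T_\beta)\Delta_{T_\beta}$, so
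$$
\sum_{t\ge1}\beta^{t-1}\Delta_t\le2T_\beta\Delta_{T_\beta}.
$$
The case $\mathcal B\not\subseteq\mathcal S$ is trivial as before. ∎

## VI. Major-Minor Setup: A Special Case

Consider one major agent and $n\ge2$ minor agents, with edges in both directions, under Assumptions 1 and 2. Suppose first that the minors' transition probabilities do not depend on their own empirical distribution. Both widths are then one, and only the major agent is critical. Sharing its state alone loses $\mathcal O(\sqrt{T/n})$ per step, for any fixed strength of coupling.

If the minors also have a self-loop, they become critical. By Theorem 2, hiding their deep state can then cost a constant per step for any $T\ge2\log_2(1+n)$.

## VII. Example

**Example 1.** Consider the graph $1\to2\to3\rightleftarrows4$, with $n_1=N^3$, $n_2=N^5$ and $n_4=N^4$. Let $T=N^{o(1)}$ satisfy (10).

If $n_3=N^2$, all widths equal $N^2$ and $\mathcal S^*=\{3\}$. If $n_3=N^6$, the widths are $(N^3,N^4,N^4,N^4)$ and $\mathcal S^*=\{1,4\}$. Corollary 1 gives the following orders for $\Pi(\mathcal S)$.

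| Shared set | $n_3=N^2$ | $n_3=N^6$ |
|---|---|---|
| $\{3\}$ | $\sqrt{T/N}$ | $1$ |
| $\{1,3\}$ | $\sqrt{T/N^2}$ | $1$ |
| $\{1,3,4\}$ | $\sqrt{T/N^3}$ | $\sqrt{T/N}$ |
| $\{1,2,4\}$ | $1$ | $\sqrt{T/N^2}$ |

All four sets are feedback vertex sets. Each receives an edge from a hidden sub-population, so Assumption 4 of [1] fails for all of them. In the first row, the only change between the columns is that the shared sub-population has grown. This alone turns a vanishing price into a constant one.

## VIII. Conclusions

For Lipschitz deep teams with transition probabilities bounded away from zero, the price of hiding a sub-population is controlled by the ratio of its width to its size. The resulting bound needs no stability condition and no one-way coupling. In the worst case it is sharp, up to constants, on every graph in the range (10). For polynomial sizes and subpolynomial horizons in that range, it identifies a unique smallest set of deep states that must be shared.

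Two questions remain open. The bounds need not match when the horizon exceeds the nonzero width of a hidden sub-population. Also, the lower bound uses time-varying gains, so it does not establish that the discounted bound is sharp.

## Appendix A. Proof of Lemma 2

By Assumption 2, each matrix $P_s^j[\cdot,\cdot]$ contracts total variation distance by the factor $1-p$, and $|\mathcal X^j|\le1/p$. Write
$$
a_{s+1}^j=a_s^jP_s^j[a_s,\gamma_s]+\xi.
$$
Conditional independence gives $\mathbb E\|\xi\|^2\le|\mathcal X^j|/(4n_j)$. The same bound holds for $a_1^j-m^j$. Since $a_s$ and $z_s$ agree on $\mathcal S$,
$$
\|a_{s+1}^j-z_{s+1}^j\|\le(1-p)\|a_s^j-z_s^j\|+L\sum_{i\in\mathcal H,\ i\to j}\|a_s^i-z_s^i\|+\|\xi\|.
$$
Let $r_j=\sup_s(\mathbb E\|a_s^j-z_s^j\|^2)^{1/2}$. Minkowski's inequality yields
$$
p\,r_j\le L\sum_{i\in\mathcal H,\ i\to j}r_i+Cn_j^{-1/2}.
$$
By Lemma 1, the graph on $\mathcal H$ is acyclic, and widths do not increase along its edges. Induction in topological order gives
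$$
r_j\le C\max\{n_i^{-1/2}:i\in\mathcal H,\ b_i\ge b_j\}.
$$
Multiplying by $\sqrt{1+tb_j}$ proves the lemma. ∎

## Appendix B. Proof of Lemma 3

**Constants.** Put
$$
\rho=1-\frac p2,\qquad C_0=\frac{2L^2}p,\qquad\kappa=\frac{2C_0}{1-\rho},\qquad\bar\alpha=K\Big(\frac{2KL}{p^2}\Big)^K.
$$
Choose $\eta\in(0,1]$ with $(1+\eta)^3\rho\le1$, and set
$$
q=\frac\kappa{1+\eta},\qquad\varepsilon=\frac\eta{2\kappa K\bar\alpha^2}.
$$
These constants depend only on $(K,L,p)$. Since $2C_0+\kappa\rho=\kappa$,
$$
C_0+\kappa(1+\eta)^2\rho^2\le q.\tag{11}
$$
For $i\in\mathcal A$, let $\alpha_i=(2KL/p^2)^{l(i)}$, where $l(i)$ is the length of the longest path from $i$ inside $\mathcal A$. Then
$$
\alpha_i\ge1,\qquad\sum_{i\in\mathcal A}\alpha_i\le\bar\alpha,\qquad\frac Lp\sum_{k\in\mathcal A,\ i\to k}\alpha_k\le\frac p2\alpha_i.\tag{12}
$$

**Step 1: contraction on $\mathcal A$.** For $k\in\mathcal H$, let $\delta_s^k=\|z_s^k-\tilde z_s^k\|$. For $k\in\mathcal S$, let $\delta_s^k$ be the fraction of labels whose plant and guide states differ, and put $y_s^k=0$. Then $\delta_1=0$, $\delta_s^k=0$ on $\mathcal B$, and
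$$
\|a_s^k-\tilde a_s^k\|\le\delta_s^k+y_s^k.
$$

Fix the past, including $a_s$ and $\tilde a_s$, and condition on all the next moves of the guide. The disagreement indicators in $\mathcal S\setminus\mathcal B$ are then independent. If a pair has rows $P$ and $\tilde P$ and the guide agent lands at $x$, the pair disagrees with probability
$$
\big(1-P(x)/\tilde P(x)\big)_+\le\min\{1-p,\ \|P-\tilde P\|/p\}.
$$
Use the first bound for pairs that currently disagree and the second for pairs that agree. The conditional mean of $\delta_{s+1}^k$ is then at most
$$
(1-p)\delta_s^k+\frac Lp\sum_{i\in\mathcal A,\ i\to k}(\delta_s^i+y_s^i).\tag{13}
$$
For $k\in\mathcal H$, $\delta_{s+1}^k$ is determined by the past, and (D2) gives the same bound.

For $w\in\mathcal B$, define
$$
R_s^w=\sum_{i\in\mathcal A_w}\alpha_i\delta_s^i,\qquad Y_s^w=\sum_{i\in\mathcal A_w}\alpha_iy_s^i,\qquad U_s=R_s+Y_s.
$$
The set $\mathcal A_w$ contains every parent in $\mathcal A$ of each of its members. Hence, by (12) and (13), the conditional mean $\bar R_{s+1}$ of $R_{s+1}$ satisfies
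$$
\bar R_{s+1}^w\le\rho\,U_s^w.\tag{14}
$$
The same calculation applies with $\mathcal A$ in place of $\mathcal A_w$. Iterating it gives
$$
\sum_k\mathbb E\|a_t^k-\tilde a_t^k\|\le C\max_{j\in\mathcal H,\ s\le t}\mathbb Ey_s^j.\tag{15}
$$

It remains to compare the law of the guide's history $\omega$, up to time $t$, under $\mathbb P$ and $\mathbb Q$. Disagreements come in whole agents, so their second moments can be much larger than their squared means. We therefore use two copies of the plant, which replaces squares by products of conditionally independent errors.

**Step 2: two copies of the plant.** Let $\bar{\mathbb Q}$ be the law of the coupling when the agents in $\mathcal B$ move according to $P_s^k[\tilde a_s,\gamma_s]$ instead of $P_s^k[a_s,\gamma_s]$. Under $\bar{\mathbb Q}$ the guide is autonomous, and $\omega$ has law $\mathbb Q$. Also,
$$
\frac{d\mathbb P}{d\bar{\mathbb Q}}=\prod_{s<t}\Lambda_s,
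$$
where $\Lambda_s$ is the product, over the agents in $\mathcal B$, of the ratios of the plant and guide probabilities of their moves at time $s$.

Run one autonomous guide, and attach two plants to it with independent auxiliary randomness. Each guide-plant pair has law $\bar{\mathbb Q}$, and the plants are conditionally i.i.d. given $\omega$. Denote the second plant by a prime, and the expectation by $\mathbb E_2$. For any function $f$ of a guide-plant pair,
$$
\mathbb E_2[ff']=\mathbb E_{\mathbb Q}\big[(\mathbb E_{\bar{\mathbb Q}}[f\mid\omega])^2\big]\ge0.\tag{16}
$$
Write $\langle u,v\rangle=\sum_{w\in\mathcal B}n_wu^wv^w$. Let $\mathcal F_s$ be the past of all three processes, including $a_s,a_s'$ and $\tilde a_s$.

Consider an agent of $w\in\mathcal B$, with rows $P,P',\tilde P$ in the three processes. By Assumptions 1 and 2,
$$
\sum_x\frac{P(x)P'(x)}{\tilde P(x)}=1+\sum_x\frac{(P-\tilde P)(x)\,(P'-\tilde P)(x)}{\tilde P(x)}\le1+C_0U_s^wU_s'^w.
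$$
These agents move independently, so
$$
\mathbb E_2[\Lambda_s\Lambda_s'\mid\mathcal F_s]\le\exp\big(C_0\langle U_s,U_s'\rangle\big).\tag{17}
$$

Now condition on $\mathcal F_s$ and the guide's next moves. For $v\in[0,2\bar\alpha]^{\mathcal B}$, the variable $\kappa\langle v,R_{s+1}\rangle$ is a nonnegative constant plus a weighted sum of independent indicators. By (3), an indicator in sub-population $i$ has weight
$$
\frac{\kappa\alpha_i}{n_i}\sum_{w:\,i\in\mathcal A_w}n_wv^w\le2\kappa K\bar\alpha^2\varepsilon=\eta.
$$
Since $e^x-1\le(1+\eta)x$ on $[0,\eta]$, the conditional mean of $e^{\kappa\langle v,R_{s+1}\rangle}$ is at most $e^{(1+\eta)\kappa\langle v,\bar R_{s+1}\rangle}$.

Apply this to the first plant with $v=R_{s+1}'$, and then to the second plant with $v=(1+\eta)\bar R_{s+1}$. By (14), the conditional mean of $e^{\kappa\langle R_{s+1},R_{s+1}'\rangle}$ is at most
$$
\exp\big(\kappa(1+\eta)^2\rho^2\langle U_s,U_s'\rangle\big).
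$$
This bound is $\mathcal F_s$-measurable, and $\Lambda_s\Lambda_s'$ is fixed by the conditioning. Thus (11) and (17) give
$$
\mathbb E_2\big[\Lambda_s\Lambda_s'\,e^{\kappa\langle R_{s+1},R_{s+1}'\rangle}\mid\mathcal F_s\big]\le e^{q\langle U_s,U_s'\rangle}.\tag{18}
$$

**Step 3: a decreasing second moment.** Define
$$
\Phi_s=\prod_{r<s}\Lambda_r\exp\Big(-\frac\kappa{2\eta}\langle Y_r,Y_r\rangle\Big),\qquad I_s=\mathbb E_2\big[\Phi_s\Phi_s'\,e^{\kappa\langle R_s,R_s'\rangle}\big].
$$
Then $I_1=1$. Put
$$
\Psi=\Phi_s\exp\Big(-\frac\kappa{2\eta}\langle Y_s,Y_s\rangle\Big),\qquad W=\sqrt\eta\,R_s-\frac{Y_s}{\sqrt\eta}.
$$
We have
$$
\begin{aligned}
I_{s+1}&\overset{(a)}\le\mathbb E_2\big[\Psi\Psi'e^{q\langle U_s,U_s'\rangle}\big]\\
&\overset{(b)}\le\mathbb E_2\big[\Psi\Psi'e^{q\langle U_s,U_s'\rangle+q\langle W,W'\rangle}\big]\\
&=\mathbb E_2\big[\Psi\Psi'e^{\kappa\langle R_s,R_s'\rangle+(\kappa/\eta)\langle Y_s,Y_s'\rangle}\big]\overset{(c)}\le I_s.
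\end{aligned}
$$
Inequality (a) is (18). For (b), expand $e^{q\langle U_s,U_s'\rangle}(e^{q\langle W,W'\rangle}-1)$ in a power series. After multiplication by $\Psi\Psi'$, every term is a nonnegative multiple of a product $ff'$, so (16) applies. The expansion is legitimate because all variables take finitely many values. Inequality (c) uses $2\langle Y,Y'\rangle\le\langle Y,Y\rangle+\langle Y',Y'\rangle$. Hence $I_t\le1$.

**Step 4: conclusion.** Let $f=\mathbb E_{\bar{\mathbb Q}}[\Phi_t\mid\omega]$. Since $\langle R_t,R_t'\rangle\ge0$, (16) gives $\mathbb E_{\mathbb Q}f^2\le1$. Changing measure back to $\mathbb P$ and using $e^{-x}\ge1-x$ gives
$$
\mathbb E_{\mathbb Q}f\ge1-\frac\kappa{2\eta}\sum_{s<t}\mathbb E\langle Y_s,Y_s\rangle.
$$
The law $\mathbb P_\omega$ of $\omega$ under $\mathbb P$ has density at least $f$ with respect to $\mathbb Q$. Therefore
$$
\|\mathbb P_\omega-\mathbb Q\|^2\le\mathbb E_{\mathbb Q}(1-f)^2\le\frac\kappa\eta\sum_{s<t}\mathbb E\langle Y_s,Y_s\rangle\le C\,t\max_{j\in\mathcal H,\ s<t}b_j\,\mathbb E(y_s^j)^2,\tag{19}
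$$
where the last step uses $n_w\le\varepsilon^{-K}b_j$ from (3).

By Assumption 1, (15) bounds the difference between the plant's and the guide's expected costs under $\mathbb P$. The guide's cost is a function of $\omega$ with values in $[0,1]$, so (19) bounds the change in its mean from $\mathbb P$ to $\mathbb Q$. This proves (4). ∎

## Appendix C. Proof of Lemma 5

**Step 1: differentiation.** Fix $s$ and $\theta$. For $t\le s$, let $v_t(\mu)$ be the expectation of $\sum_{k\in\mathcal V}M_s^k$ when the states at time $t$ are drawn from (6) with parameter vector $\mu$. This is a polynomial in $\mu$, and $v_t(\mu)=\mathbb E_\mu u_t(M_t,\zeta_t)$, where
$$
u_s(M,\zeta)=\sum_{k\in\mathcal V}M^k,\qquad u_t(M,\zeta)=v_{t+1}\big(\mu_t(M,\zeta)\big)\quad(t<s).
$$
Through (8), $u_t$ is defined and Lipschitz for all real vectors $M$.

Differentiating the product law (6) in $\mu^k$ gives $n_k/6$ times the expected effect of changing one agent from $c_-$ to $c_+$. This change raises $M^k$ by $6/n_k$ and leaves $\zeta$ unchanged. By the fundamental theorem of calculus,
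$$
\partial_kv_t(\mu)=\mathbb E^*\big[\partial_{M^k}u_t(M_t,\zeta_t)\big].\tag{20}
$$
Under $\mathbb E^*$, one agent of $k$ is *replaced*: it contributes nothing to $\zeta_t$, and it contributes an independent uniform variable on $[-3/n_k,3/n_k]$ to $M_t^k$.

The variable $M_t^k$ enters only $\mu_t^{\sigma(k)}$. For $t<s$, its effect on that parameter has slope $g_t$ when the argument of clip lies in $(-\frac12,\frac12)$, and slope zero almost everywhere else.

The function $F_s$ is continuous and piecewise polynomial in $\theta$. Apply the chain rule and iterate (20). For all but finitely many $\theta$,
$$
F_s'(\theta)=\Gamma\chi\sum_{t=1}^\tau\mathbb E^{(t)}\big[(|\zeta_t|-\zeta_t)\,\mathbb 1(E_t)\big].\tag{21}
$$
Here $\mathbb P^{(t)}$ is the law under which the system runs normally up to time $t$, and one agent of $\sigma^i(j)$ is replaced at each time $t+i\le s$, $i\ge1$. The event $E_t$ is that the arguments of clip along this walk all lie in $(-\frac12,\frac12)$. We used $g_t\cdots g_{s-1}=\Gamma$.

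**Step 2: clipping is unlikely.** Work under $\mathbb P^{(t)}$, and let each replaced agent also make an ordinary draw that is not used. Let $\xi_l^i$ be the value of $M_l^i$ computed from the ordinary draws, minus its conditional mean. These are martingale differences with variance at most $3/b$. At each time, the replacement changes one coordinate of $M$ by at most $6/b$.

Put $\Gamma_l=g_1\cdots g_{l-1}$, so that $1\le\Gamma_l\le\Gamma$ for $l\le4\tau$. Before the first clipping, (8) is linear. Up to and including that time, its argument at $(k,l)$ equals $\Gamma_{l+1}$ times a sum of noises, replacement errors and inputs, each divided by the cumulative gain at its time of origin. The noise $\xi_{l'}^i$, $l'\le l$, occurs in this sum exactly when $\sigma^{l+1-l'}(i)=k$.

Let $m\le K$ be the length of the cycle of $\sigma$. For fixed $i$, the times $l'$ just described are consecutive members of one residue class modulo $m$. Hence every such argument has absolute value at most $\Gamma\,\Xi$, where
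$$
\Xi=2\sum_{i\in\mathcal V}\sum_{e=1}^m\max_{l\le s}\Bigg|\sum_{\substack{l'\le l\\ l'\equiv e\ (\mathrm{mod}\ m)}}\frac{\xi_{l'}^i}{\Gamma_{l'}}\Bigg|+\frac{24\tau}b+\chi\sum_{l\le\tau}|\zeta_l|.
$$
The bound $\mathbb E\zeta_l^2\le1/n_j$ remains valid after a replacement. Doob's inequality, together with $\tau\le b$ and $\chi\tau/\sqrt{n_j}\le\sqrt{\tau/b}$, gives
$$
\big(\mathbb E^{(t)}\Xi^2\big)^{1/2}\le\big(4\sqrt{12}\,K^2+25\big)\sqrt{\tau/b}\le40K^2\sqrt{\tau/b}.
$$
If $E_t$ fails, then $\Gamma\Xi\ge\frac12$. Since $\Gamma\le\varepsilon_0\sqrt{b/\tau}$, Markov's inequality yields
$$
\mathbb P^{(t)}(E_t^c)^{1/2}\le80K^2\varepsilon_0.
$$

**Step 3: conclusion.** Replacements begin after time $t$, so $\zeta_t$ has its usual law under $\mathbb P^{(t)}$. By (7) and the Cauchy–Schwarz inequality,
$$
\mathbb E^{(t)}\big[(|\zeta_t|-\zeta_t)\mathbb 1(E_t)\big]\ge\frac{1/400-160K^2\varepsilon_0}{\sqrt{n_j}}\ge\frac1{800\sqrt{n_j}}.
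$$
Substitute this into (21) and integrate over $\theta\in[0,1]$. ∎
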